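\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wey}{\mathbb{W}}
\newcommand{\Herm}{\mathcal{H}}
\newcommand{\Aip}{\mathcal{A}}
\newcommand{\Aipp}{\hat{\mathcal{A}}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On the Airy process, its time reversal, and the norm of a GUE matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the identity of Baik and Liu that $\sup_\tau\{\frac12(\Aip(\tau)+\Aip(-\tau))-\tau^2\}$ has distribution function $F_2^2$, where $\Aip$ is the Airy process and $F_2$ is the GUE Tracy-Widom distribution.
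We show that the corresponding supremum for the stationary Dyson Brownian motion has exactly the law of the operator norm of a GUE matrix.
The only asymptotic results we quote are the finite-dimensional convergence of the largest eigenvalue to the Airy process and the joint limit law of the two extreme GUE eigenvalues.
\end{abstract}

\section{Introduction and result}

\subsection{Airy process}

We begin with the limiting objects.

\begin{defn}
The GOE and GUE Tracy-Widom distribution functions \cite{TW94, TW96} are written $F_1$ and $F_2$.
We write $\Aip(\tau)$, $\tau\in\R$, for the continuous version of the Airy process \cite{PS}, and $\Aipp(\tau):=\Aip(\tau)-\tau^2$.
\end{defn}

The process $\Aip$ is stationary, with one-point distribution $F_2$.
The Tracy-Widom distributions also describe several of its suprema. The first example was found by Johansson.

\begin{thm}[\cite{Joh}]\label{thm:GOE}
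The random variable $2^{2/3}\sup_{\tau\in\R}\Aipp(\tau)$ has distribution function $F_1$.
\end{thm}

Our aim is a simpler proof of the following identity of Baik and Liu.

\begin{thm}[\cite{BL}]\label{thm:main}
For all real $x$,
\begin{equation}\label{eq:main}
	\Prob\left[\sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}{2}\le x\right]=F_2(x)^2 .
\end{equation}
\end{thm}

The proof in \cite{BL}, which is the only one we know of, combines three substantial results on last passage percolation.
The first is the limit law of Baik and Rains \cite{BR} for rotationally symmetric weights, which rests on a symmetric Robinson-Schensted-Knuth correspondence, Schur function identities and Riemann-Hilbert asymptotics.
The other two are the functional limit theorem of \cite{Joh} and a uniform tail estimate \cite{Joh, BLwidth}.
None of the three is used here.

For Theorem~\ref{thm:GOE} there is also a proof that works directly with the Fredholm determinants of the Airy process \cite{CQR}, and \cite{BL} asks for a proof of Theorem~\ref{thm:main} of that kind.
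Ours is of a different kind: it passes through an identity for matrices of finite size.

\subsection{Dyson Brownian motion}

Let $\Herm_N$ be the space of $N\times N$ Hermitian matrices with inner product $\tr(XY)$.
We write $\lmax(X)$ for the largest eigenvalue of $X$ and $\|X\|=\max\{\lmax(X),\lmax(-X)\}$ for its operator norm.
A GUE matrix is a random element of $\Herm_N$ with density proportional to $e^{-\tr X^2}$.

\begin{defn}
Let $H$ be a GUE matrix and let $W_+,W_-$ be standard Brownian motions in $\Herm_N$, all independent. Set
\begin{equation}\label{eq:OU}
	H(\pm t):=e^{-t}\bigl(H+W_\pm(s)\bigr),\qquad s=\tfrac12(e^{2t}-1),\quad t\ge0,
\end{equation}
and $\lambda(t):=\lmax(H(t))$ for $t\in\R$.
\end{defn}

In an orthonormal basis, the coordinates of $H(t)$ are independent centered Gaussian processes with covariance $\frac12e^{-|t-t'|}$.
Thus $H(t)$ is the stationary Ornstein-Uhlenbeck process in $\Herm_N$, and its eigenvalues form the stationary Dyson Brownian motion.
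We take two standard limit theorems as given.

\begin{thm}[\cite{TW04, TW94, BDN}]\label{thm:known}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] The finite-dimensional distributions of
$\Aip_N(\tau):=\sqrt2N^{1/6}\bigl(\lambda(N^{-1/3}\tau)-\sqrt{2N}\bigr)$
converge to those of $\Aip(\tau)$.
\item[(b)] For all real $x$, $\ \Prob\bigl[\sqrt2N^{1/6}(\|H\|-\sqrt{2N})\le x\bigr]\to F_2(x)^2$.
\end{enumerate}
\end{thm}

Part (a) is the usual description of the Airy process as the edge of Dyson Brownian motion; see also \cite{CH}, and Section 1.5 of \cite{NR} for the present normalization.
Part (b) concerns a single matrix: $\lmax(H)$ and $\lmax(-H)$ each have the limit law $F_2$ \cite{TW94}, and they are asymptotically independent \cite{BDN}. A short proof of the independence is given in \cite{Bor}.

We derive Theorem~\ref{thm:main} from the following identity, which we have not found in the literature.

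\begin{thm}\label{thm:finite}
For every $N\ge1$, the random variable
\begin{equation}
	M_N:=\sup_{t\in\R}\frac{\lambda(t)+\lambda(-t)}{2\cosh t}
\end{equation}
has the same distribution as $\|H\|$.
\end{thm}

The two factors $F_2$ in~\eqref{eq:main} therefore correspond to the two edges of the spectrum of one GUE matrix.

The closest earlier result is the finite-$N$ version of Theorem~\ref{thm:GOE} due to Nguyen and Remenik \cite{NR}.
Using Fredholm determinants, they identified $\sup_t\lambda(t)/\cosh t$ in law with a multiple of the largest singular value of a real Gaussian matrix.
We take the hyperbolic cosine from their work. A time change that turns it into a straight line is also used in \cite{FW}.

Theorem~\ref{thm:finite} is proved in Section~\ref{sec:finite} by optional stopping and a Gaussian integral.
In Section~\ref{sec:limit} we let $N\to\infty$; there a single fourth moment bound gives both tightness and the tail estimate.
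The classical random matrix formulas that we need are stated in Section~\ref{sec:formula}.

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

Fix $r>0$. The symbol $c_N$ denotes a positive constant that may change from line to line but depends only on $N$, and not on $r$.
Let $\Wey_n:=\{y\in\R^n: y_1>\cdots>y_n\}$ and $\Delta(y):=\prod_{i<j}(y_i-y_j)$.
Eigenvalues are listed in decreasing order.

We first compute the probability that two Dyson Brownian motions with opposite drifts never meet.
For an $N$-element subset $J$ of $\{1,\dots,2N\}$, let $\mu_J\in\R^{2N}$ have coordinates $r$ on $J$ and $-r$ on $J^c$. For $y\in\R^{2N}$, write $y_J=(y_j)_{j\in J}$ and set
\[
	\Delta_J(y):=\Delta(y_J)\Delta(y_{J^c}),\qquad h_J(y):=\Delta_J(y)\,e^{\mu_J\cdot y}.
\]
These are the terms in the Laplace expansion of a $2N\times2N$ determinant along its first $N$ rows:
\begin{equation}\label{eq:h}
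	h(y):=\det\begin{pmatrix} \bigl(y_j^{N-i}e^{ry_j}\bigr)_{i\le N,\ j\le 2N}\\[4pt] \bigl(y_j^{N-i}e^{-ry_j}\bigr)_{i\le N,\ j\le 2N}\end{pmatrix}
	=\sum_J\pm h_J(y).
\end{equation}
The sign is $+$ for $J_0:=\{1,\dots,N\}$.

\begin{lem}\label{lem:meet}
Let $y\in\Wey_{2N}$, and let $\xi$ and $\eta$ be independent Dyson Brownian motions, in the sense of~\eqref{eq:Dyson}, started at $(y_1,\dots,y_N)$ and $(y_{N+1},\dots,y_{2N})$. Then
\[
	\Prob\bigl[\xi_N(s)+rs>\eta_1(s)-rs\ \text{ for all } s\ge0\bigr]=\frac{h(y)}{h_{J_0}(y)} .
\]
\end{lem}

\begin{proof}
Let $B$ be a standard Brownian motion in $\R^{2N}$ started at $y$, and let $\sigma$ be its exit time from $\Wey_{2N}$.
The polynomial $\Delta_J$ is harmonic and is constant in the direction $\mu_J$.
Hence $\frac12\nabla^2h_J=Nr^2h_J$, and $e^{-Nr^2s}h(B(s))$ is a martingale, since $h$ and its derivatives grow at most exponentially.
The determinant $h$ vanishes on the boundary of $\Wey_{2N}$. Optional stopping, followed by the Cameron-Martin formula in each term, gives
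\begin{align*}
	h(y)&=\sum_J\pm\, e^{-Nr^2s}\,\E\bigl[h_J(B(s));\ \sigma>s\bigr]\\
	&=\sum_J\pm\, e^{\mu_J\cdot y}\,\E\bigl[\Delta_J(B(s));\ B(u)+u\mu_J\in\Wey_{2N}\text{ for all }u\le s\bigr].
\end{align*}
By~\eqref{eq:Dyson}, the term $J=J_0$ equals $h_{J_0}(y)\,\Prob[\xi_N(u)+ru>\eta_1(u)-ru\text{ for all }u\le s]$.

If $J\ne J_0$, there are $i<j$ with $i\notin J$ and $j\in J$, and the event in the last expectation forces $B_i(s)-B_j(s)>2rs$.
This has exponentially small probability as $s\to\infty$, while $\E[\Delta_J(B(s))^2]$ is a polynomial in $s$.
By the Cauchy-Schwarz inequality the term tends to $0$. Letting $s\to\infty$ proves the lemma.
\end{proof}

We apply the lemma to the two halves of the process $H(t)$. By~\eqref{eq:OU},
\[
	M_N=\sup_{s\ge0}\frac{\lmax(H+W_+(s))+\lmax(H+W_-(s))}{2(1+s)} .
\]
Almost surely the ratio is continuous and tends to $0$ as $s\to\infty$.
So $M_N$ is finite, and $M_N<r$ exactly when the ratio is less than $r$ for all $s$.
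This is the event in Lemma~\ref{lem:meet}, if $\xi(s)$ and $\eta(s)$ are the eigenvalues of
\[
	(rI-H)-W_+(s)\qquad\text{and}\qquad -(rI-H)+W_-(s).
\]
Let $b$ be the vector of eigenvalues of $rI-H$.
Given $H$, the processes $\xi$ and $\eta$ are independent Dyson Brownian motions, started at the two halves of
\[
	\hat b:=(b_1,\dots,b_N,-b_N,\dots,-b_1).
\]
The event fails at $s=0$ unless $b_N>0$.
By~\eqref{eq:eig}, the density of $b$ is
\[
	c_N\,\Delta(b)^2e^{-\sum_i(r-b_i)^2}=c_N\,e^{-Nr^2}\,h_{J_0}(\hat b)\,e^{-|b|^2}.
\]
The denominator in Lemma~\ref{lem:meet} cancels, and we obtain
\begin{equation}\label{eq:integral}
	\Prob[M_N<r]=c_N\,e^{-Nr^2}\int_{b_1>\cdots>b_N>0}h(\hat b)\,e^{-|b|^2}\,db .
\end{equation}

We now rewrite~\eqref{eq:integral} as a Gaussian integral. Let $U$ be a Haar distributed $2N\times2N$ unitary matrix, and consider the random reflection
\begin{equation}\label{eq:R}
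	R:=U\begin{pmatrix}I&0\\0&-I\end{pmatrix}U^*=\begin{pmatrix}R_{11}&R_{12}\\R_{12}^*&R_{22}\end{pmatrix},
\end{equation}
where all blocks are $N\times N$.
In the Harish-Chandra-Itzykson-Zuber formula~\eqref{eq:HCIZ}, take $n=2N$ and let $\mu\to\mu_{J_0}$.
Taking divided differences within each group of $N$ rows shows that $\det(e^{\mu_iy_j})/\Delta_{J_0}(\mu)\to c_Nh(y)$, while $\Delta(\mu)/\Delta_{J_0}(\mu)\to(2r)^{N^2}$. Therefore
\begin{equation}\label{eq:hR}
	h(y)=c_N\,r^{N^2}\Delta(y)\,\E\bigl[e^{r\tr(YR)}\bigr]
\end{equation}
for every $Y\in\Herm_{2N}$ with eigenvalues $y\in\Wey_{2N}$.

Let $Z$ be an $N\times N$ complex Ginibre matrix independent of $R$. By~\eqref{eq:eig} with $w_i=b_i^2$, its singular values $b$ have density proportional to
\[
	\prod_i2b_i\prod_{i<j}(b_i^2-b_j^2)^2\,e^{-|b|^2}=\Delta(\hat b)\,e^{-|b|^2}.
\]
The matrix $Y=\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$ has eigenvalues $\hat b$, and $\tr(YR)=2\operatorname{Re}\tr(ZR_{12}^*)$.
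Hence~\eqref{eq:integral} and~\eqref{eq:hR} give
\[
	\Prob[M_N<r]=c_N\,r^{N^2}e^{-Nr^2}\,\E\bigl[e^{2r\operatorname{Re}\tr(ZR_{12}^*)}\bigr].
\]
The expectation over $Z$ equals $e^{r^2\tr(R_{12}R_{12}^*)}$.
Since $R^2$ is the identity, $R_{12}R_{12}^*=I-R_{11}^2$.
Finally, $R_{11}$ is uniformly distributed on the ball $\{X\in\Herm_N:\|X\|<1\}$ by Lemma~\ref{lem:corner}, and $\Herm_N$ has dimension $N^2$. Thus
\[
	\Prob[M_N<r]=c_N\,r^{N^2}\,\E\bigl[e^{-r^2\tr R_{11}^2}\bigr]
	=c_N\int_{\|X\|<r}e^{-\tr X^2}\,dX=c_N\,\Prob\bigl[\|H\|<r\bigr].
\]
Letting $r\to\infty$ shows that the last constant is $1$. This proves Theorem~\ref{thm:finite}.

\begin{rmk}
The eigenvalues of $\sqrt{2u(1-u)}\,H(\frac12\log\frac{u}{1-u})$, $0<u<1$, are $N$ non-intersecting Brownian bridges $\beta_1>\cdots>\beta_N$ from $0$ to $0$ (see Section 2 of \cite{NR}).
In these terms, Theorem~\ref{thm:finite} says that $\max_u\frac12(\beta_1(u)+\beta_1(1-u))$ has the law of $\max_i|\beta_i(\frac12)|$.
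For $N=1$ the average is a multiple of a Brownian motion on $[0,\frac12]$, and the statement is the reflection principle.
\end{rmk}

\begin{rmk}
Lemma~\ref{lem:meet} is a version, for repeated drifts, of the formula of Biane, Bougerol and O'Connell \cite{BBO} for the probability that a Brownian motion with drift stays in a Weyl chamber.
The evaluation of~\eqref{eq:integral} was suggested by Stanley's expansion of the square of a rectangular Schur function \cite{Sta}.
\end{rmk}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:limit}

As in \cite{Joh, BL}, we need convergence on compact intervals and control of large $|\tau|$.
Both follow from the next bound, which we prove by the rotation argument of Maurey and Pisier \cite{Pis}.
Much finer regularity results are known from the Brownian Gibbs property \cite{CH, DV}, but we do not need them.

\begin{lem}\label{lem:moment}
For all $N\ge1$ and $\tau,\tau'\in\R$, $\ \E|\Aip_N(\tau)-\Aip_N(\tau')|^4\le12|\tau-\tau'|^2$.
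\end{lem}

\begin{proof}
By stationarity and the definition of $\Aip_N$, it suffices to show that $\E|\lambda(t)-\lambda(0)|^4\le3t^2$ for $t>0$.
Let $H'$ be an independent copy of $H$ and let $X_\theta:=H\cos\theta+H'\sin\theta$.
Choose $\alpha\in(0,\pi/2)$ with $\cos\alpha=e^{-t}$.
Then $(X_0,X_\alpha)$ has the law of $(H(0),H(t))$, and $\alpha^2\le2t$ because $\cos\alpha\le e^{-\alpha^2/2}$.

For each $\theta$, the matrices $X_\theta$ and $\dot X_\theta:=\frac{d}{d\theta}X_\theta$ are independent GUE matrices.
Almost surely the largest eigenvalue of $X_\theta$ is simple, and then $\frac{d}{d\theta}\lmax(X_\theta)=v^*\dot X_\theta v$, where $v$ is a corresponding unit eigenvector.
Given $X_\theta$, this derivative is centered Gaussian with variance $\frac12$, so its fourth moment is $\frac34$.
Since $\theta\mapsto\lmax(X_\theta)$ is Lipschitz, H\"older's inequality gives
\[
	\E|\lambda(t)-\lambda(0)|^4\le\alpha^3\int_0^\alpha\E\Bigl|\frac{d}{d\theta}\lmax(X_\theta)\Bigr|^4d\theta=\frac34\alpha^4\le3t^2. \qedhere
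\]
\end{proof}

Fix $x\in\R$ and assume $N\ge|x|^{3/2}$. For $\tau\ge0$ set
\[
	S_N(\tau):=\frac{\Aip_N(\tau)+\Aip_N(-\tau)}2,\qquad
	p_N(\tau):=(2N^{2/3}+x)\bigl(\cosh(N^{-1/3}\tau)-1\bigr).
\]
We allow $N=\infty$, with $\Aip_\infty:=\Aip$ and $p_\infty(\tau):=\tau^2$.
Then $p_N\to p_\infty$ locally uniformly, and $p_N(\tau)\ge\tau^2/2$. Let
\[
	V_N:=\sup_{\tau\ge0}\bigl(S_N(\tau)-p_N(\tau)\bigr),\qquad
	V_{N,T}:=\sup_{0\le\tau\le T}\bigl(S_N(\tau)-p_N(\tau)\bigr).
\]
The supremum in~\eqref{eq:main} is $V_\infty$, which does not depend on $x$.
For finite $N$, the definitions show that $V_N\le x$ if and only if $\sqrt2N^{1/6}(M_N-\sqrt{2N})\le x$.
Theorem~\ref{thm:finite} and Theorem~\ref{thm:known}(b) therefore give
\begin{equation}\label{eq:VN}
	\lim_{N\to\infty}\Prob[V_N\le x]=F_2(x)^2 .
\end{equation}

We claim that $V_N\to V_\infty$ in distribution.
The processes $S_N$ satisfy the bound of Lemma~\ref{lem:moment} by convexity, and so does $S_\infty$ by Theorem~\ref{thm:known}(a) and Fatou's lemma.
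Kolmogorov's tightness criterion and Theorem~\ref{thm:known}(a) imply that $S_N\to S_\infty$ in distribution in $C[0,T]$.
Hence $V_{N,T}\to V_{\infty,T}$ in distribution for each $T>0$.

To remove $T$, divide $[0,T]$ into $2^n$ equal intervals.
By the same moment bound, the largest absolute increment of $S_N$ across one of them has mean at most $(12\cdot2^{-n}T^2)^{1/4}$.
Summing over $n\ge0$ and using continuity, we get
\[
	\E\sup_{0\le\tau\le T}|S_N(\tau)-S_N(0)|\le C\sqrt T
\]
with an absolute constant $C$.
If $V_N\ne V_{N,T}$, then $S_N(\tau)-S_N(0)>p_N(\tau)\ge\tau^2/2$ for some $\tau>T$.
Markov's inequality on the intervals $(2^kT,2^{k+1}T]$ now gives
\[
	\Prob[V_N\ne V_{N,T}]\le\sum_{k\ge0}\frac{C\sqrt{2^{k+1}T}}{(2^kT)^2/2}=O(T^{-3/2})
\]
uniformly in $N$, including $N=\infty$. So $V_\infty$ is finite almost surely, and the claim follows.

Together with~\eqref{eq:VN}, the claim gives~\eqref{eq:main} whenever $x$ is not an atom of $V_\infty$.
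Such $x$ are dense, and both sides of~\eqref{eq:main} are right-continuous. This proves Theorem~\ref{thm:main}.

\section{Formulas for random matrices}\label{sec:formula}

This section records the classical finite-dimensional facts used in Section~\ref{sec:finite}.

Let $A\in\Herm_N$ have eigenvalues $a\in\Wey_N$, and let $W$ be a standard Brownian motion in $\Herm_N$.
The eigenvalue process $\xi(s)$ of $A+W(s)$ is called the Dyson Brownian motion started at $a$.
If $B$ is a standard Brownian motion in $\R^N$ started at $a$, then for every bounded measurable functional $\Phi$ of the path on $[0,s]$ we have \cite{Dys, Gra}
\begin{equation}\label{eq:Dyson}
	\E[\Phi(\xi)]=\E\left[\Phi(B)\,\frac{\Delta(B(s))}{\Delta(a)};\ B(u)\in\Wey_N\text{ for all }u\le s\right].
\end{equation}

An $N\times N$ complex Ginibre matrix $Z$ has independent entries with density $\pi^{-1}e^{-|z|^2}$.
The Wishart matrix $ZZ^*$ has density proportional to $e^{-\tr X}$ on the positive definite matrices $X\in\Herm_N$.
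The eigenvalues of a GUE matrix and of $ZZ^*$ have densities on $\Wey_N$ proportional to
\begin{equation}\label{eq:eig}
	\Delta(a)^2e^{-|a|^2}\qquad\text{and}\qquad\Delta(w)^2e^{-\sum_iw_i}\,1_{w_N>0},
\end{equation}
respectively. See Chapters 1 and 3 of \cite{For}.

Let $U$ be a Haar distributed $n\times n$ unitary matrix, let $\mu\in\Wey_n$, and let $Y\in\Herm_n$ have eigenvalues $y\in\Wey_n$.
The Harish-Chandra-Itzykson-Zuber formula \cite{HC, IZ} is
\begin{equation}\label{eq:HCIZ}
	\E\bigl[e^{\tr(YU\diag(\mu)U^*)}\bigr]=\Bigl(\prod_{k=1}^{n-1}k!\Bigr)\frac{\det(e^{\mu_iy_j})_{i,j=1}^n}{\Delta(\mu)\Delta(y)} .
\end{equation}

The last fact is a special case of the matrix beta distribution (see, for example, \cite{Col}). We recall its standard proof.

\begin{lem}\label{lem:corner}
The block $R_{11}$ in~\eqref{eq:R} is uniformly distributed on $\{X\in\Herm_N:\|X\|<1\}$.
\end{lem}

\begin{proof}
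Let $Z_1,Z_2$ be independent $N\times N$ Ginibre matrices. Put $G:=(Z_1\ Z_2)$ and $\Sigma:=GG^*=Z_1Z_1^*+Z_2Z_2^*$.
Then $G^*\Sigma^{-1}G$ is an orthogonal projection of rank $N$ whose law is invariant under unitary conjugation, so we may take $R_{11}=2Z_1^*\Sigma^{-1}Z_1-I$.

The joint density of $Z_1Z_1^*$ and $Z_2Z_2^*$ is proportional to $e^{-\tr\Sigma}$.
Hence, given $\Sigma$, the matrix $Z_1Z_1^*$ is uniform on $\{0<X<\Sigma\}$, and its linear image $\Sigma^{-1/2}Z_1Z_1^*\Sigma^{-1/2}$ is uniform on $\{0<X<I\}$.
This image has the same eigenvalues as $Z_1^*\Sigma^{-1}Z_1$. The laws of both matrices are invariant under unitary conjugation, so they coincide.
\end{proof}

\end{document}
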